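# Sparse Recovery with Graph Constraints: Tight Bounds for Every Graph and Every Sparsity k ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $M^G_{k,n}$ of additive measurements needed to identify all $k$-sparse vectors on a connected graph $G$ with $n$ nodes, when each measured set must be connected. For every $G$ and every $2\le k\le n$, we determine $M^G_{k,n}$ up to an absolute constant factor. The answer is an entropy program over the convex hull of the node sets that have a hub. In particular, hub measurements are always order optimal. For fixed $k\ge2$, no order-tight formula can be evaluated in polynomial time unless P = NP.

## I. Introduction

A network operator often has to locate a few congested components from aggregate observations. Compressed sensing makes this possible with few measurements, but the topology restricts which components can be aggregated.

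Wang, Xu, Mallada and Tang [1], [2] model the restriction by allowing sums over connected node sets only. Their main tool is a *hub*, a connected set through which its neighbors can be measured freely. They show that $O(rk\log(n/k))+r$ measurements suffice when the nodes can be split into $r$ groups, each having its complement as a hub. For general graphs they obtain a bound of the same form with the radius in place of $r$. These bounds can be far from optimal.

For complete graphs, Bshouty and Mazzawi [3] found the optimal order $k+k\log(n/k)/\log k$. For $k=1$, Biniaz et al. [4] showed that $R+O(\log n)$ connected sets separate the nodes of any graph of radius $R$. Well-connected graphs are treated in [5] for compressed sensing and in [6]–[8] for group testing. Unconstrained matrices with sparse columns are studied in [9]. None of these works gives matching bounds for an arbitrary graph.

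The contributions of this paper are as follows.

**(1)** We define a fractional hub parameter $\Psi_k(G)$ and estimate it on special graphs. (Sections II and III)

**(2)** We prove $M^G_{k,n}=\Theta(\Psi_k(G))$ for all connected graphs and all $k\ge2$, with absolute constants. (Sections IV-A and IV-B)

**(3)** We replace the product $rk$ in the bounds of [1] by $(k+r)/(1+|\ln(k/r)|)$. We show that 3-connected graphs are as good as complete graphs once $k\ge(\ln n)^{1/2+\epsilon}$. We also show that constant-factor approximation is NP-hard for every fixed $k\ge2$. (Section IV-C)

## II. Model and Problem Formulation

Let $G=(V,E)$ be connected, with $|V|=n$ and $2\le k\le n$. Each node carries a real value. The assumptions are those of [1].

**(A1)** A measured set must induce a connected subgraph.

**(A2)** A measurement returns the sum of the values on that set.

Let $M^G_{k,n}$ be the least number of non-adaptive measurements that distinguish all vectors with at most $k$ nonzero entries. Write $M^C_{k,n}$ for its value on the complete graph. A *circuit* of a matrix is a minimal dependent set of columns. A matrix distinguishes these vectors exactly when it has no circuit of size at most $2k$.

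Fix any node $o$ as the root.

**Definition 1.** A set $B\subseteq V\setminus\{o\}$ is *free* if every $v\in B$ is joined to $o$ by a path meeting $B$ only in $v$. The *hub polytope* $\mathcal P$ is the convex hull of the indicator vectors of free sets.

If $B$ is free, the component $H$ of $o$ in $G-B$ is a hub for it. Measuring $H$ and $H\cup B$ gives the sum over $B$. Subsets of free sets are free. By separation, a vector $p\ge0$ therefore lies in $\mathcal P$ if and only if, for every weight vector $\omega\ge0$, some free set has weight at least $\sum_v\omega_vp_v$.

Put $\psi(x)=\ln(1+x)+x\ln(1+1/x)$, with $\psi(0)=0$. This function is increasing and concave, and $\psi(1)>1$, $\psi(2)<2$. It also satisfies

$$1+\ln x\le\psi(x)\le\min\{1+\ln(1+x),\ x\ln(e+e/x),\ 2\sqrt x\}.\tag{1}$$

**Definition 2.** $\Psi_k(G)$ is the least real $m\ge k$ for which some $p\in\mathcal P$ satisfies

$$\sum_{v\ne o}\exp\Big(-\frac mk\,\psi(kp_v)\Big)\le k.\tag{2}$$

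One may think of $p_v$ as the fraction of measurements in which $v$ can be switched on or off freely. The remaining notation is collected below.

| Notation | Meaning |
|---|---|
| $p(S)$ | The sum of $p_v$ over $S$, with $p_o=0$; likewise for other vectors |
| $\partial Q$ | The nodes outside $Q$ with a neighbor in $Q$ |
| $D(v)$ | The nodes other than $o,v$ that lie on every $o$–$v$ path |
| $G\langle T\rangle$ | The graph on $T$ in which two nodes are adjacent if $G$ joins them by a path with no interior node in $T$ |

The graph $G\langle T\rangle$ is the reduced graph of [1]. It is connected, and reducing it further to $T'\subseteq T$ gives $G\langle T'\rangle$. A free set contains at most one node of $D(v)$, so $p(D(v))\le1$ on $\mathcal P$.

## III. Sparse Recovery over Special Graphs

This section estimates $\Psi_k$ on two families. Section IV turns the estimates into measurement bounds.

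### A. Graphs with an r-partition or small radius

Substituting a constant vector in (2) gives the following.

**Proposition 1.** If the constant vector $1/r$ lies in $\mathcal P$, then

$$\Psi_k(G)\le k+\frac{k\ln(n/k)}{\psi(k/r)}=O\Big(k+\frac{(k+r)\ln(n/k)}{1+|\ln(k/r)|}\Big).\tag{3}$$

The hypothesis holds whenever $r$ free sets cover $V\setminus\{o\}$. The groups of an $r$-partition, with $o$ removed, are such sets. So are the distance layers around a center $o$, with $r$ equal to the radius.

### B. Nested graphs

Let $F$ have $f$ nodes, $\ell$ links and independence number $\alpha$, and let $d\ge2$ be even. Start from a single link of level 0, with $o$ as one end. For $0\le j<d$ and each link $e$ of level $j$, add a copy $F_e$ of $F$ and join all its nodes to both ends of $e$. The links inside $F_e$ have level $j+1$. Call the result $G(F,d)$.

**Proposition 2.** (a) If $F$ is $\chi$-colorable, then $\chi+1$ free sets cover the non-root nodes of $G(F,d)$.

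(b) If $\ell\ge f\ge3$ and $\xi=\alpha/f+2\ell/(fd)$, then

$$\Psi_k(G(F,d))\ge \frac{k\ln(n^{1/3}/k)}{\psi(2k\xi)}.$$

*Proof.* (a) Color all copies alike. A color class misses an end of every link that has a level, so it is free by induction on levels. The second end of the initial link is free by itself.

(b) Let $e_0$ be the initial link, and let $e_{j+1}$ be a uniformly random link of $F_{e_j}$. Let $B$ be free. The ends of $e_j$ separate all later links from $o$, so $B$ contains both ends of at most one $e_j$. Also, $|B\cap F_e|$ is at most $\alpha$ plus the number of links of $F_e$ inside $B$. Hence every $p\in\mathcal P$ satisfies

$$\sum_{d/2\le j<d}\mathbb E\,p(F_{e_j})\le d\alpha/2+\ell.$$

For some $j\ge d/2$, the $f\ell^j$ nodes in the copies attached to level $j$ thus have average $p_v$ at most $\xi$. Since $n\le\ell^{d+1}$, at least $n^{1/3}$ nodes have $p_v\le2\xi$. Now apply (2). ∎

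## IV. Sparse Recovery over General Graphs

**Theorem 1.** There are absolute constants $c_1,c_2>0$ such that, for every connected $G$, every root and every $2\le k\le n$,

$$c_1\Psi_k(G)\le M^G_{k,n}\le c_2\Psi_k(G).$$

### A. Lower Bound

Take a feasible matrix with $m$ nonzero rows that identifies all $k$-sparse vectors. Then $m\ge k$. Let $m\delta_v$ be the Hamming distance from column $v$ to the nearest other column, so $1/m\le\delta_v\le1$. We first extract hubs from these arbitrary measurements.

**Lemma 1.** The vector $(\delta_v/600)_{v\ne o}$ lies in $\mathcal P$.

*Proof.* Fix $\omega\ge0$, and let $\omega^*$ be the largest weight of a free set. Sort $V\setminus\{o\}$ by decreasing weight. For $i=1,\dots,L$, as long as possible, let $T_i$ be the shortest prefix with $\delta(T_i)\ge5^i$. Let $\omega_i$ be its least weight. Singletons are free, so

$$\sum_v\omega_v\delta_v\le6\omega^*+6\sum_{i=1}^L5^i\omega_i.\tag{4}$$

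Let $H$ be a uniformly random measured set. Let $U$ contain each node independently with probability $1/2$. Let $B_i$ consist of those nodes of $(T_i\cap U)\setminus H$ that have a path to $H$ containing no other node of this set.

To estimate $|B_i|$, take a rooted spanning tree of $G\langle T_i\rangle$ with ordered children. Pair each non-root node $v$ with its preceding sibling, or with its parent if it has none. This pair is separated by $H$ with probability at least $\delta_v$, and each node is in at most three pairs. The two nodes of a pair are joined by a path with at most one interior node in $T_i$. So in a separated pair, the node outside $H$ belongs to $B_i$ with probability at least $1/4$.

It follows that $\mathbb E|B_i|\ge(5^i-1)/12$. Replace $B_i$ by the empty set with a suitable probability, so that $\mathbb E|B_i|=5^i/24$.

We build sets $C_i\subseteq B_1\cup\dots\cup B_i$ such that every $v\in C_i$ has a path to $H$ meeting $C_i$ only in $v$. Start with $C_0=\emptyset$. On the path of each $v\in C_{i-1}$, mark the first node of $B_i\setminus C_{i-1}$, if there is one. Obtain $C_i$ by adding all unmarked nodes of $B_i$. A new node uses its defining path. An old node follows its path to the marked node and then uses that node's defining path.

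We have $|C_i\setminus C_{i-1}|\ge|B_i|-2\sum_{j<i}|B_j|$, whose expectation is at least $5^i/48$. Hence $\mathbb E\,\omega(C_L)\ge\sum_i5^i\omega_i/48$.

Finally, take a path from $o$ to $H$ and remove from $C_L$ the first of its nodes on this path. Since $H$ is connected, what remains is free. Thus $\omega(C_L)\le2\omega^*$, and the right side of (4) is at most $582\,\omega^*$. ∎

Number the non-root nodes so that $\delta_1\le\delta_2\le\cdots$, and fix $j\ge k$. Join each of the first $j$ nodes to a node with a nearest column. This auxiliary graph contains a forest with at least $j/2$ links. Orient them arbitrarily.

Summing $\mathbf e_u-\mathbf e_v$ over $\lfloor k/2\rfloor$ of the links $uv$ gives at least $(j/k)^{k/3}$ distinct $k$-sparse vectors. Their measurement vectors are distinct integer vectors of $\ell_1$-norm at most $mk\delta_j$.

There are $\binom{m+\lfloor mx\rfloor}{m}\le e^{m\psi(x)}$ nonnegative integer vectors of length $m$ and norm at most $mx$. Counting positive and negative parts separately gives

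$$\frac mk\psi(k\delta_j)\ge\frac16\ln\frac jk.$$

For every $j$, the left side is also at least $\psi(1)>1$, by concavity. With $p=\delta/600$ and $7800m$ in place of $m$, the $j$th term of (2) is therefore at most $e^{-1}\min\{1,(k/j)^2\}$. These terms sum to less than $k$. Hence $\Psi_k(G)\le7800m$.

### B. Measurement Construction

Independent samples from a distribution on free sets do not suffice. Many nodes may always appear together, and some nodes may appear too rarely. We first replace the distribution by structures with limited dependence, and then sample rows from them.

*1) Preparation.* Take an optimal pair $(m,p)$ in (2). Cap each $p_v$ at $k^{-1/2}$ and double $m$. Since $2\psi(\sqrt k)\ge\psi(k)$, inequality (2) still holds. As $\psi(k)\le k$, it also implies $\ln n=O(m)$.

By (1), a node with $p_v<1/m$ contributes at least $k/(2em)$ to (2). There are thus $O(m)$ such nodes, and we measure them and the root individually. Let $V^*$ be the set of remaining nodes. It suffices to split $V^*$ into a bounded number of classes, and to identify $k$-sparse vectors on each class using $O(m)$ free subsets of that class.

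Set $\tau=m/k$ and

$$q_0=k^{-1/2},\qquad q_{a+1}=q_a^{3/2},\qquad b_a=\lceil\tau q_a^{7/4}\rceil,\qquad n_a=ke^{\tau\psi(kq_a)}.$$

By (2), at most $n_a$ nodes of $V^*$ have $p_v\le q_a$. Let $a^*$ be the first index with $b_{a^*}=1$. Split $V^*$ into *tiers*

$$V_a=\{v:q_{a+1}<p_v\le q_a\}\quad(a<a^*),\qquad V_{a^*}=\{v:p_v\le q_{a^*}\}.$$

We will use two estimates:

$$\sum_{a\le a^*}q_a^2\Big(1+\frac{\ln n_a}{b_a}\Big)=O(1),\tag{5}$$

$$b_a+\ln m+\ln n_{a+5}=O(\tau p_v)\qquad(v\in V_a,\ a<a^*).\tag{6}$$

For (5), the inequality $k\le q_a^{-2}$ bounds each term by $O(q_a^{1/4}\ln(e/q_a))$. For (6), note that $\tau q_a^{7/4}>1$, so

$$\tau p_v\ge\tau q_a^{3/2}\ge\max\{b_a/2,\ \tau^{1/7},\ k^{1/8}\}.$$

Also $q_{a+5}\le q_a^7$, so $\psi(kq_{a+5})\le2q_a^{5/2}$.

*2) Schemes.*

**Definition 3.** A *scheme* is a set $S\subseteq V^*$ with one of the following structures.

- **Conflict scheme.** Each $v\in S$ has a list $\mathcal E(v)$ of subsets of $V\setminus\{v\}$ of size one or two. Its load $\sum_{e\in\mathcal E(v)}\prod_{u\in e}p_u$ is at most an absolute constant $c_0$. A set $B\subseteq S$ is free whenever it contains no member of $\mathcal E(v)$ for any $v\in B$.

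- **Small scheme.** The set avoids $V_{a^*}$ and has at most $1000(1+n_{a+5})$ nodes in each other tier $V_a$.

- **Cell scheme.** The set is partitioned into an ordered list of *cells*. Each cell lies in one tier $V_a$, $a<a^*$, and has at most $\sigma_a=b_a1001^{b_a}$ nodes. Tier indices do not increase along the list. Each $v\in S$ has at most $\ln n$ *guards*, which are cells preceding its own. Two conditions hold:
  - **(C1)** If $B$ is free, then $B\cap C$ separates $v$ from $o$ for at most one guard $C$ of $v$.
  - **(C2)** Choose any free $B_C\subseteq C$ for each cell. Call $v$ *blocked* if $B_C$ separates it from $o$ for some guard $C$ of $v$. Then the unblocked nodes of $\bigcup_CB_C$ form a free set.

**Theorem 2.** There are absolute constants $c_0,\eta>0$ such that, for every $\omega\ge0$, some scheme has $\omega(S)\ge\eta\,\omega(V^*)$.

The proof is in Appendix A.

Let $N=\lceil\Lambda m\rceil$, where the large absolute constant $\Lambda$ is chosen last. Apply Theorem 2 a total of $N$ times with multiplicative reweighting [10]. Start from unit weights, and halve the weight of a node whenever it is covered. The final total weight is at most $ne^{-\eta N/2}$, so every node is covered at least $\eta N/4$ times.

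Put $\beta=\eta/12$. We can split $V^*$ into classes $U_1,U_2,U_3$ whose nodes lie in at least $\beta N$ conflict, small and cell schemes, respectively. Scheme $i$ is assigned to row $i$.

*3) Two probability estimates.*

**Lemma 2.** The sum of $e^{-12m\psi(p(Z))}$ over all $Z\subseteq V^*$ with $1\le|Z|\le2k$ is less than $1/50$.

*Proof.* Let $\phi_v(s)=(m/s)\psi(sp_v)$. For $|Z|=s$, concavity gives $m\psi(p(Z))\ge\sum_{v\in Z}\phi_v(s)$. Since $p_v\ge1/m$, we have $\phi_v(k)>1$ and

$$-s\phi_v'(s)=\frac ms\ln(1+sp_v)\ge\ln2\qquad(s\le k).$$

For $k\le s\le2k$ we have $\phi_v(s)\ge\phi_v(k)/2$. In both ranges, $12\phi_v(s)\ge\phi_v(k)+5+\ln(k/s)$. By (2), the sets of size $s$ contribute at most $(e^{-5}s)^s/s!\le e^{-4s}$. ∎

A *slot* is a pair $(v,i)$ consisting of a node and a row. Given a random set of slots, its *coin matrix* has an independent fair bit in each slot and zeros elsewhere.

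We use the following observation several times. If $Z$ is a circuit, some $|Z|-1$ rows determine its kernel vector up to scale, and this vector is nonzero on all of $Z$.

**Lemma 3.** Fix $\kappa,\mu_1>0$. Let $Z_0\subseteq Z$, $|Z|\le2k$ and $\mu=p(Z_0)\ge\mu_1$. Suppose each $I\subseteq Z_0\times[N]$ consists entirely of slots with probability at most $\prod_{(v,i)\in I}p_v$. If $N/k$ is large enough in terms of $\kappa,\mu_1$, then

$$\Pr(Z_0\text{ has at least }\kappa N\mu\text{ slots and }Z\text{ is a circuit of the coin matrix})\le e^{-cN\psi(\mu)},$$

where $c=c(\kappa,\mu_1)>0$. This remains true if rows determined by the slots are appended.

*Proof.* Call a row heavy if it has at least $\kappa\mu/2$ slots of $Z_0$. On the stated event, the heavy rows hold at least $\kappa N\mu/2$ such slots. The probability that some $\lfloor\gamma N\rfloor$ rows hold this many is at most

$$(e/\gamma)^{\gamma N}(2e\gamma/\kappa)^{\kappa N\mu/2}\le e^{-N\mu},$$

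for a small enough $\gamma=\gamma(\kappa,\mu_1)$.

Now fix slots with more than $\gamma N$ heavy rows. Choose and expose at most $2k$ coin rows which, together with the appended rows, determine the kernel vector. By the Littlewood–Offord inequality of Erdős [11], a random subset sum of $j\ge1$ nonzero reals takes any given value with probability at most $\min\{1/2,j^{-1/2}\}$.

Each other heavy row is therefore orthogonal to the kernel vector with probability at most $\rho=\min\{1/2,(\kappa\mu/2)^{-1/2}\}$. The total probability is at most $(eN/2k)^{2k}\rho^{\gamma N-2k}\le\rho^{\gamma N/2}$. Both $\mu$ and $\ln(1/\rho)$ are $\Omega(\psi(\mu))$. ∎

*4) The class $U_1$.* Call $\{v\}\cup e$ *forbidden* in row $i$ if $e\in\mathcal E(v)$ in scheme $i$. For $U\subseteq U_1$ and $v\in U$, let $w(v)$ be the sum of $\prod_{u\in F\setminus\{v\}}p_u$ over all rows and all their forbidden sets $F$ with $v\in F\subseteq U$. Then

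$$\sum_{v\in U}p_vw(v)\le3c_0Np(U).$$

So some $v\in U$ has $w(v)\le3c_0N$. Order $U_1$ by repeatedly placing such a node last.

Process the nodes in this order. A row is *available* to $v$ if it has a conflict scheme containing $v$, and adding $v$ completes no forbidden set. Give $v$ slots in $\lceil\kappa Np_v\rceil\le2\kappa Np_v$ distinct available rows, chosen uniformly. If fewer than $\beta N/2$ rows are available, declare a stall and choose from all rows instead.

Any given set $I$ of pairs becomes slots with probability at most $\prod_{(v,i)\in I}\theta p_v$, where $\theta=4\kappa/\beta\le1$. A stall at $v$ requires $h=\lceil\beta N/2\rceil$ rows that each contain the rest of a forbidden set. For a small absolute $\kappa$, this has probability at most

$$(3c_0N\theta)^h/h!\le e^{-\beta N/2}.$$

With probability at least $0.9$ there is no stall, and then every row is free.

Stack the incidence matrix of the slots on their coin matrix. Fix $Z$ with $|Z|\le2k$, and put $\mu=p(Z)$. If $Z$ is a circuit, no row has exactly one slot of $Z$. Its slots then include $h=\lceil\kappa N\mu/3\rceil$ disjoint pairs, each within a row. For $\mu$ below a small constant $\mu_1$, this has probability at most

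$$(N\mu^2)^h/h!\le(3e\mu/\kappa)^{\kappa N\mu/3}\le e^{-cN\psi(\mu)}.$$

For $\mu\ge\mu_1$, Lemma 3 with $Z_0=Z$ gives a bound of the same form. By Lemma 2, some outcome has no stall and no circuit of size at most $2k$.

*5) The class $U_2$.* Double counting gives $|U_2\cap V_a|=O(n_{a+5})$. Hence $U_2$ has $O(n_{a+5})$ nodes in the tiers of index at least $a$. List $U_2$ as $v_1,v_2,\dots$ by increasing $p_v$. By (6), $\ln(jm)=O(\tau p_{v_j})$.

Draw $N$ independent free subsets of $U_2$ with marginals $p$, and take their coin matrix. There are at most $j^{2k}$ sets of size at most $2k$ with last node $v_j$. Exposing the rows that determine the kernel shows that each is a circuit with probability at most $N^{2k}(1-p_{v_j}/2)^{N-2k}$. For large $\Lambda$, the sum of these bounds is at most $\sum_j(jN)^{-2}<1$.

*6) The class $U_3$.*

**Proposition 3.** The set $U_3$ splits into two classes, on each of which $N$ free subsets identify all $k$-sparse vectors.

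The proof is in Appendix B. This completes the proof of Theorem 1.

### C. Consequences

By Theorem 1, the right side of (3) bounds $M^G_{k,n}$ whenever $G$ has an $r$-partition or has radius $r$.

Let $\lambda(G)$ be the largest size of a set $T$ for which $G\langle T\rangle$ is a path or a cycle. If $G$ is 3-connected, then $\lambda(G)\le3$, since a larger such set yields a separator of at most two nodes.

**Theorem 3.** For every fixed $\epsilon>0$, if $k\ge(\lambda(G)+\sqrt{\ln n})^{1+\epsilon}$, then $M^G_{k,n}=\Theta_\epsilon(M^C_{k,n})$. On the other hand, there are graphs with $\lambda(G)=3$ for which $M^G_{k,n}/M^C_{k,n}\to\infty$ uniformly over $2\le k\le\sqrt{\ln n}$.

*Proof.* Run the construction of Appendix A with all non-root nodes in one tier, and with bands of one layer. No clusters occur, and the head has at most 1000 nodes. For every $\omega$ we get a set $S$ with a constant fraction of the weight and with conflict lists. Each list has at most $2\lambda+2$ singletons and $\ln n$ pairs, because $D(v)$ reduces to a path and a cycle skeleton reduces to a cycle.

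Keep each node of $S$ independently with probability $c/(\lambda+\sqrt{\ln n})$, for a small constant $c$. Then discard every $v$ for which a member of its list was kept entirely. The result is free, and each kept node survives with probability at least $1/2$. So Proposition 1 applies with $r=O(\lambda+\sqrt{\ln n})$. Since $\psi(k/r)=\Omega_\epsilon(\ln k)$, the first claim follows.

For the second claim, take $G(K_f,f^2)$ with $f$ even. It is 2-connected, so no three or more nodes reduce to a path. It is chordal, so no four or more nodes reduce to a cycle. Here $\ln n=\Theta(f^2\ln f)$ and $\xi\le2/f$. By Proposition 2, the ratio is $\Omega(\ln k/\psi(4k/f))$.

If $k\le\sqrt f$, the denominator tends to zero. If $\sqrt f<k\le\sqrt{\ln n}$, the ratio is $\Omega(\ln f/\ln\ln f)$. ∎

The polytope $\mathcal P$ may have exponentially many vertices. The next result shows that some such complexity is unavoidable.

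**Proposition 4.** For every fixed $k\ge2$, approximating $M^G_{k,n}$ within any constant factor is NP-hard.

*Proof.* We use a consequence of Khot's theorem [12], in the form quoted in [13]. For every large constant $\chi$ there is a constant $\Delta$ for which the following is NP-hard. Given a graph $F$ with $f$ nodes and maximum degree at most $\Delta$, distinguish whether $F$ is $\chi$-colorable or has $\alpha\le f/\chi^2$.

The graph $G(F,2\Delta\chi^2)$ has polynomial size. In the first case, Propositions 1 and 2 give $\Psi_k=O_k(\chi\ln n)$. In the second, Turán's bound gives $\ell\ge f$, and $\xi\le2/\chi^2$. So $\Psi_k=\Omega_k(\chi^2\ln n/\ln\chi)$. Apply Theorem 1 with $\chi$ large. ∎

## V. Conclusion

For every $k\ge2$, the hub polytope determines the number of connected measurements up to an absolute constant. The theorem concerns exact identification and makes no claim about noise or efficient decoding. It does not cover $k=1$, where the counting argument of Section IV-A fails. We have not tried to optimize the constants.

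## Appendix

### A. Proof of Theorem 2

We construct a bounded number of schemes whose weights sum to $\Omega(\omega(V^*))$.

The *top* of a block of $G$ is its node nearest to $o$. Every non-root node is a non-top node of exactly one block. All $o$–$v$ paths traverse the same blocks, whose tops lie in $D(v)\cup\{o\}$.

**Step 1: Nodes on cycle skeletons.** Let $H$ be a 2-connected block with top $s$, and fix a link $st$ of $H$. We use the rooted form of Tutte's decomposition, known as the SPQR tree [14].

It is a tree of subgraphs $H_\nu$, called pieces, each with two poles. The root piece is $H-st$, with poles $s,t$, and the leaves are single links. Every non-leaf piece has a *skeleton* $K_\nu$, which is a cycle, a bundle of at least three parallel links, or a simple 3-connected graph. A distinguished link $e_\nu$ of the skeleton joins the poles.

The piece $H_\nu$ arises from $K_\nu-e_\nu$ by replacing each link with a child piece whose poles are the ends of that link. The children are otherwise disjoint. No cycle piece has a cycle child. Each node of $H$ other than $s,t$ is an *inner* node, meaning a non-pole, of exactly one skeleton.

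Let $X$ be the set of inner nodes of cycle skeletons, over all blocks. Put $Y=V\setminus X$.

**Lemma 4.** Six conflict schemes cover $X\cap V^*$.

*Proof.* A non-cycle skeleton is 3-edge-connected. Following Jaeger [15], double its links. A 6-edge-connected graph has three edge-disjoint spanning trees [16]. So the skeleton has three spanning trees with no link common to all of them.

If one of these trees uses $e_\nu$, replace it by two trees, exchanging $e_\nu$ for two different links of its fundamental cut. We get at most six spanning trees of $K_\nu-e_\nu$, and every link is missed by one of them. Color each child piece by the index of a tree missing its link. Color the root piece arbitrarily. A node of $X$ inherits the color of its cycle piece.

For an inner node $v$ of a cycle piece $\nu$, list as singletons the nodes of $D(v)$, the other nodes of $K_\nu$, and the poles of the parent of $\nu$, if it has one. A free set has at most two nodes on the path $K_\nu-e_\nu$, since the outer two cut off any between them. So the load is at most 5.

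Let $B$ have one color and no conflict. We show that $H-B$ is connected whenever the top of $H$ is outside $B$.

Each skeleton contains at most one node of $B$. Indeed, given two, take a highest skeleton containing both. One of them is inner there, so the other is on its list.

Call a piece *broken* if it is a cycle piece with an inner node in $B$. We prove two claims from the leaves upward. For an unbroken piece, $H_\nu-B$ is connected. In a broken piece, both poles survive and every surviving node is connected to a pole. The claims are clear for single links, and there are three other cases.

- A cycle piece has only unbroken children, and its skeleton loses at most one node. Both claims follow.
- If a non-cycle piece has a pole in $B$, then no child is broken, and the skeleton minus that pole is connected.
- Otherwise the skeleton of a non-cycle piece avoids $B$. The spanning tree of the color of $B$ avoids all broken children and joins their poles.

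Adding the link $st$ shows that $H-B$ is connected. For $v\in B$, apply this to $B\setminus\{v\}$ in each block between $o$ and $v$. It follows that $B$ is free. ∎

**Lemma 5.** No four nodes of $Y$ reduce to a 4-cycle.

*Proof.* Suppose $T\subseteq Y$ does. The four paths realizing its links are internally disjoint, since otherwise $G\langle T\rangle$ would have a triangle. So $T$ lies in one block $H$.

Choose $v\in T\setminus\{s,t\}$ that is inner in as deep a piece $\nu$ as possible. Then $K_\nu$ is 3-connected and contains $T\cap H_\nu$. Let $u$ be opposite to $v$ on the 4-cycle. The pair $\{u,v\}$ separates the other two nodes of $T$.

If $u\in K_\nu$, then $K_\nu-u-v$ is connected, and $e_\nu$ is realized by a path outside the piece. If $u\notin K_\nu$, then $K_\nu-v-e_\nu$ is connected. In both cases, the remaining skeleton nodes lie in one component of $H-u-v$.

Every node of $H$ outside $H_\nu$, other than $u$, has two paths to the poles that share only their start. Both avoid $v$, and one avoids $u$. So such a node lies in the same component, a contradiction. ∎

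**Step 2: Deleting leaves.** A *claw* is a subgraph $K_{1,3}$, not necessarily induced. The next lemma is a simple variant of the many-leaves theorem of Kleitman and West [17].

**Lemma 6.** Let $S\subseteq T\subseteq V$ and $P\subseteq V\setminus S$. Let $W$ be a union of components of $G-S$. Suppose $u$ nodes of $T\cap W$ lie in claws of $G\langle T\rangle-S$. Then there is a set $L\subseteq(T\cap W)\setminus P$ with $|L|\ge u/10-|P|$ and the following property. For each component $Q$ of $G-S$, some component of $Q-L$ contains $P\cap Q$ and is adjacent to every node of $L\cap Q$.

*Proof.* Consider a component $Q\subseteq W$ whose part of $G\langle T\rangle-S$ contains a claw. Take a maximal family of disjoint claws there. Every node in a claw is within distance two of their union. Two steps of breadth-first search extend them to a forest covering all such nodes.

A tree of this forest has depth at most three from its claw center, and has $\ell\ge3$ leaves. It therefore has at most $3\ell+1\le10(\ell-2)$ nodes. A nontrivial tree has $2+\sum_x(\deg x-2)^+$ leaves. Hence any spanning tree extending the forest has at least one tenth as many leaves as the forest has nodes.

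The non-leaves, with the interiors of the paths realizing the tree links, form a connected set adjacent to every leaf. From each node of $P\cap Q$, walk in $Q$ to a nearest node of $T$, and discard that node if it is a leaf. The remaining leaves, over all such $Q$, form $L$. ∎

**Step 3: Layers, bands and clusters.** Treat the five residue classes of tier indices modulo 5 separately. Within one class, visit the sets $Y\cap V_a$ by decreasing $a$, and sort each by decreasing weight.

Start with $T_0=\{o\}$. Cut off successive *layers* $W_i$ of size $1000|T_{i-1}|$, and put $T_i=T_{i-1}\cup W_i$. When a tier has too few nodes left, discard them and go to the next tier. Let $\omega_i$ be the least weight in $W_i$.

The *head* of a tier is its first layer, or all of $Y\cap V_a$ if it has no layer. The heads with $a<a^*$ together form a small scheme. The head of $V_{a^*}$ has at most 1000 nodes, and a single node is a conflict scheme.

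Every other layer or discarded remainder is at most 1001 times as large as the layer before it. Their total weight is thus at most $1001\sum_i|W_i|\omega_i$. It remains to find a scheme of weight $\Omega(\sum_i|W_i|\omega_i)$.

Group the layers of tier $a$ into consecutive *bands* of $b_a$ layers, the last possibly shorter. The tier has at most $1+(\ln n_a)/b_a$ bands. There are at most $\ln n$ bands in total.

Consider a band $W_{g+1},\dots,W_h$ in tier $a$. For $g\le i<h$, call a component $Q$ of $G-T_i$ *large* if $|Q\cap T_h|>\sigma_a$. Among these components, consider those that are not large and have no neighbor in $T_g$. The inclusion-maximal ones are the *clusters* of the band. Distinct clusters of a band are disjoint and nonadjacent. A band of one layer has no clusters.

The band has at most $b_a|T_h|/\sigma_a\le|T_g|$ large components. Pick one node in each. These nodes, together with $T_g$, are the *anchors* of the band.

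If $v\in W_i$ lies in no cluster of its band, then its component in $G-T_{i-1}$ contains or is adjacent to an anchor. Fix one such anchor for $v$.

**Step 4: Two selections.** We run the same procedure twice. In the first run, the candidate set $W_i'$ consists of the nodes of $W_i$ outside the clusters of their band. In the second run it consists of the other nodes of $W_i$. Let $J_i=G\langle T_{i-1}\cup W_i'\rangle$. Call a candidate *cyclic* if it lies on a cycle of $J_i$.

*The non-cyclic candidates of one run form a conflict scheme.* We claim that each block contains at most one of them apart from its top. Suppose it contains two, $x$ and $y$, with $y\in W_i'$ and $x$ in the same or an earlier layer.

The nodes $x$ and $o$ are connected in $J_i-y$. All links of $J_i$ at $y$ are bridges. So some node other than $y$ lies on every path of $G$ from $y$ to $x$ or to $o$. But 2-connectivity of the block gives paths from $y$ to $x$ and to $o$ that share only $y$. This proves the claim.

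Deleting one node leaves a block connected. Lists consisting of the singletons of $D(v)$ therefore suffice.

*Every cyclic candidate lies in a claw of $J_i$.* Otherwise the candidate and both its neighbors have degree two. Its cycle is not a triangle, since $J_i$ is connected and has at least four nodes whenever there are candidates. Four consecutive nodes of the cycle then reduce to a 4-cycle, contrary to Lemma 5.

We now build a random set $S$, layer by layer. Write $S_i=S\cap W_i$. We also maintain a growing set $P$ of *protected* nodes, which are never selected. Before layer $i$, protect $T_{i-1}\setminus S$. In the first run, also do the following.

- For each $v\in S_{i-1}$, protect a neighbor of $v$ in the component supplied by Lemma 6.
- If a band begins at layer $i$, protect its anchors outside $S$. A *region* of the band is a component of $G-S_{<i}$ containing one of its anchors. For each region $Q$ not containing $o$, choose $e(Q)\subseteq\partial Q$ of size $\min\{2,|\partial Q|\}$. Protect a neighbor in $Q$ of each node of $e(Q)$.

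This adds at most $6|T_{i-1}|$ nodes. Hence $|P|\le7|T_{i-1}|$.

Apply Lemma 6 with $S_{<i}$, $P$ and $T=T_{i-1}\cup W_i'$. In the first run, use the components of $G-S_{<i}$ that contain an anchor of the band. In the second run, use all components. We obtain $L\subseteq W_i'$. Set $S_i=L$ with probability $1/10$, and $S_i=\emptyset$ otherwise. Lemma 6 gives the following invariant.

**(P)** If two nodes are protected before layer $i$ and are connected in $G-S_{<i}$, then they are connected in $G-S$ at the end.

Each node is selected with probability at most $1/10$. For a cyclic candidate, a fixed claw containing it and its anchor, if any, therefore avoid $S_{<i}$ with probability at least $1/2$. If there are $u_i$ cyclic candidates, then

$$10\,\mathbb E|S_i|\ge u_i/20-7|W_i|/1000.$$

Summed over both runs, the number of non-cyclic candidates plus $10\,\mathbb E|S_i|$ is thus at least $|W_i|/30$. So one of the two non-cyclic sets, or an outcome of one of the two selections, has weight $\Omega(\sum_i|W_i|\omega_i)$. It remains to check that both selections are schemes.

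**Step 5: The first selection is a conflict scheme.** Let $Q$ be a region of some band. By (P), the nodes of $Q$ protected at the start of the band lie in one component $H_Q$ of $G-S$. If $o\in Q$, then $o\in H_Q$. Otherwise $H_Q$ is adjacent to every node of $e(Q)$.

Each selected node lies in a region $Q$ of its own band. Its protected neighbor stays connected to an anchor in $Q$, so the node is adjacent to $H_Q$.

Let $\mathcal E(v)$ consist of the sets $e(Q)$ for all regions $Q$ that contain $v$ but not $o$. There is at most one such region per band. Every singleton on the list is a node of $D(v)$. A pair from a band of tier $a$ contributes at most $q_a^2$ to the load. So the load is bounded by (5).

Let $B\subseteq S$ have no conflict, and let $v\in B$. Step from $v$ into $H_Q$, where $Q$ is its region in its own band. If $o\notin Q$, pick $u\in e(Q)\setminus B$. The node $u$ belongs to an earlier band. Its region $Q'$ there contains $Q$, and hence contains $v$. Move through $u$ into $H_{Q'}$ and repeat. This reaches $o$ without meeting $B$ again, so $B$ is free.

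**Step 6: The second selection is a cell scheme.** Let $A_j$ be the part of $S$ in band $j$. The cells are the nonempty sets $A_j\cap Q$, where $Q$ is a cluster of band $j$. Order them by band, and ignore clusters with no cell. The guards of $v$ are the cells of the earlier clusters that contain $v$.

For (C1), let $B$ be free and suppose $B\cap C$ separates $v$ from $o$. Every later cluster containing $v$ is connected and disjoint from $C$, so it is also separated from $o$. Thus $B$ misses that cluster.

For (C2) we need the following statement.

**(R)** Let $B'\subseteq A_{<j}$. If two nodes outside the clusters of band $j$ are connected in $G-B'$, then they are connected in $G-B'-A_j$.

To prove it, let the band consist of layers $g+1,\dots,h$, and repair a connecting walk one layer at a time. Suppose the walk already avoids $S_{g+1},\dots,S_{i-1}$. A cluster $Q$ meeting $S_i$ has $\partial Q\subseteq T_{i-1}\setminus T_g$. Each visit to $Q$, together with its two flanking nodes, therefore avoids $S_{<i}$, and the flanking nodes are protected. By (P), we can replace the visit by a walk in $G-S$. This proves (R).

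Now let $v\in\bigcup_CB_C$ be unblocked, and put $B=\bigcup_CB_C\setminus\{v\}$. We show by induction on $j$ that $v$ reaches $o$ after deleting $B\cap A_{\le j}$. If $v$ lies in no cluster of band $j$, apply (R).

Otherwise let $Q$ be that cluster and $C$ its cell. There is a $v$–$o$ path avoiding $B_C\setminus\{v\}$, either because $v$ is unblocked or because $v\in B_C$ and $B_C$ is free. Follow this path to its first node $y\in\partial Q$. This segment avoids $B\cap A_{\le j}$, and $y$ lies outside all clusters of band $j$. By induction, $y$ reaches $o$ after deleting $B\cap A_{<j}$. Applying (R) to $y$ and $o$ completes the step. ∎

### B. Proof of Proposition 3

**Step 1: A common order for all rows.** Within $U_3\cap V_a$, draw an arc $v\to u$ if, in some row, $u\ne v$ lies in the cell of $v$ or in a guard of $v$. Out-degrees are at most $\Delta=\Delta_a=N^2\sigma_a$. By (6),

$$\frac{k\ln\Delta_a}{Np_v}=O\Big(\frac{\ln\Lambda}{\Lambda}\Big)\qquad(v\in U_3\cap V_a).\tag{7}$$

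Thus a factor $e^{-cNp_v}$ absorbs $\Delta_a^{O(k)}$ once $\Lambda$ is large.

The equations

$$f(u)=1+\frac1{2\Delta}\sum_{v\to u}f(v)$$

have a positive solution, because the linear part has $\ell_1$ operator norm at most $1/2$. Call $\lfloor\log_{2\Delta}f(u)\rfloor$ the *level* of $u$. Along an arc the level drops by at most one. Each node has at most $4\Delta^2$ in-neighbors on its own level.

Split $U_3$ by the parity of the level. Fix one of the two classes and intersect all cells with it. A *stage* consists of the nodes with a given tier and level. Order the stages by decreasing tier index, and then by decreasing level. Now each cell lies in one stage, and the guards of a node lie in its own or earlier stages.

Let $\Gamma$ join two nodes if they share a cell in some row. Its links stay within stages, and its degrees in tier $a$ are at most $\Delta_a$.

**Step 2: The product measure.** Introduce an independent variable for each row and each of its cells $C$. With probability $3/4$ it draws $B_C=\emptyset$. Otherwise it draws a free $B_C\subseteq C$ with marginals $p$. It also carries a fair bit for each node of $C$.

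The slots are the drawn nodes that are unblocked, and the bits give their coin matrix. By (C2), every row is free. By (C1), a node is blocked in a given row with probability at most $1/4$.

Call $v$ *starved* if it is unblocked in fewer than $\beta N/2$ of the rows whose cell schemes contain it. This has probability at most $e^{-\beta N/8}$. Each node *uses* at most $N^2$ variables, namely those of its cells and guards.

Put $\kappa=\beta/256$ and $d_v=\lceil\kappa Np_v\rceil$. For a $\Gamma$-connected set $Z\ni v$ with $|Z|\le2k$, call $(v,Z)$ *robust* if the following holds. For every vector $z$ supported in $Z$ with $z_v\ne0$, at least $d_v$ slots of $v$ lie in rows not orthogonal to $z$. Let $E_{v,Z}$ be the event that $v$ is not starved and $(v,Z)$ is not robust.

Condition on all variables except those of the cells of $v$. If $v$ is not starved, Chernoff's bound gives it at least $8d_v$ slots, except with probability $e^{-\beta Np_v/64}$. Expose everything except the bits of $v$, and consider its first $8d_v$ slots.

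If robustness fails, then on some $7d_v$ of these rows the column of $v$ lies in the span of the other columns of $Z$. A subspace of dimension $j$ contains at most $2^j$ binary vectors, since $j$ coordinates determine its elements [18]. So this has probability at most

$$\binom{8d_v}{d_v}2^{2k-7d_v}\le4^{k-d_v}.$$

Hence $\Pr(E_{v,Z})\le e^{-cNp_v}$, whatever the outcome of the earlier stages.

**Step 3: Removing local failures.** We use the Lovász local lemma in the form given in [19]. Suppose each bad event shares variables with at most $D$ others and has probability at most $x(1-x)^D$. Then with positive probability none occurs. Conditioning on this increases the probability of an event sharing variables with $j$ bad events by a factor of at most $(1-x)^{-j}$. By linearity, the same holds for expectations of nonnegative functions.

Each variable is used by at most $4\Delta^2+1$ nodes of its own stage. Each node lies in $\Delta^{O(k)}$ $\Gamma$-connected sets of size at most $2k$. So within a stage, some $D=\Delta^{O(k)}$ bounds both the dependency degree and the number of bad events involving any one variable. By (7), the lemma applies with $x=1/(2D\Delta)$.

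Sample the stages in order, each conditioned on the absence of its bad events. Each variable on which an event depends costs a factor of at most $(1-x)^{-D}\le e^{1/N^2}$. Integrating from the last stage backward gives the following comparison.

**(Q)** An event determined by the variables used by $j$ nodes has probability at most $e^j$ times its probability under the product measure.

In particular, with probability at least $0.9$ no node is starved. All pairs $(v,Z)$ are then robust.

**Step 4: Excluding circuits.** Fix $Z$ with $1\le|Z|\le2k$. Let $Z_0$ contain one representative of each component of $\Gamma[Z]$, and put $\mu=p(Z_0)$. Consider the event that $Z$ is a circuit and every representative is robust with its component. We claim that, under the product measure, it has probability at most

$$N^{O(k)}e^{-cN\psi(\mu)}.\tag{8}$$

Draws in different components are independent, and robustness gives $Z_0$ at least $\kappa N\mu$ slots. So Lemma 3 proves (8) for $\mu\ge\mu_1$, where $\mu_1$ is a small constant.

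Assume $\mu<\mu_1$. Let $\rho_i$ be the probability that row $i$ draws a node of $Z$.

*Case 1: $\sum_i\rho_i\ge N\sqrt\mu$.* Condition on the first cell of row $i$ that draws a node of $Z$, and on its draw. Let $v$ be such a node. Each guard of $v$ is conditioned only on missing $Z$, an event of probability at least $3/4$. So $v$ is blocked with probability at most $1/3$.

For any fixed vector with support $Z$, row $i$ is therefore non-orthogonal with probability at least $\rho_i/3$. Exposing the rows that determine the kernel bounds the probability of a circuit by

$$N^{2k}\exp\big(-(N\sqrt\mu-2k)/3\big).$$

By (1), this gives (8).

*Case 2: $\sum_i\rho_i<N\sqrt\mu$.* Let $\zeta_i$ be the number of representatives drawn in row $i$ if that row draws from at least two components of $\Gamma[Z]$. Let $\zeta_i=0$ otherwise.

Apply robustness to the restriction of the kernel vector to each component. A nonzero contribution to a row must be canceled by another component. Hence the event implies $\sum_i\zeta_i\ge\kappa N\mu$.

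Independence gives $\Pr(\zeta_i=1)\le\mu\rho_i$ and $\Pr(\zeta_i=j)\le\mu^j/j!$. Thus

$$\mathbb E\,\mu^{-\zeta_i/2}\le1+\sqrt\mu\,\rho_i+\mu.$$

The rows are independent, so Markov's inequality bounds the probability by $e^{2N\mu}\mu^{\kappa N\mu/2}$. For small enough $\mu_1$, this gives (8).

Finally, fix $Z_0$, and let $\Delta$ be the largest $\Delta_a$ among its nodes. There are at most $(2k\Delta+1)^{2k}$ corresponding sets $Z$. Since $\psi(\mu)\ge p_v$ for every $v\in Z_0$, estimate (7) absorbs this count, the factor in (Q), and the factor $N^{O(k)}$ in (8).

The total probability for $Z_0$ is then at most $e^{-12m\psi(p(Z_0))}$. By Lemma 2, some outcome has no starved node and no circuit of size at most $2k$. ∎
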